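\documentclass{article}
\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\USW}{\mathcal{USW}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof That EFX Allocations Exist for Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valuation over indivisible items is \emph{binary} if all its marginal values are $0$ or $1$.
\citet{BSY23} proved that agents with binary valuations, submodular or not, admit a complete allocation that is \emph{envy-free up to any item} (EFX), and that one can be found in polynomial time using value queries.
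We give a simpler, self-contained proof of both statements.
It has one update rule and one short lemma, and it uses no envy graph.
The same argument proves existence, without a polynomial time bound, when one agent has an arbitrary monotone valuation and the others have binary valuations.
\end{abstract}

\section{Introduction}
\emph{Fair division} asks how agents with different preferences should share a set of resources, a question that goes back to \citet{Ste48}.
When the resources are indivisible items, envy may be unavoidable, as it is when two agents want the only item.
\emph{Envy-freeness up to any item} (EFX), due to \citet{CKM19}, tolerates envy for a bundle provided that deleting any one of its items ends the envy.
Even this can be impossible for general monotone valuations \citep{AMM26}, so it matters which assumptions guarantee EFX, and why.

\citet{BSY23} showed that \emph{binary} marginal values suffice, for any number of agents.
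Their algorithm maintains an envy graph and eliminates its envy cycles after every update, so that some agents, the sources, are unenvied.
One rule tries to give a new item to a source.
If this fails, a second rule adds special edges into the sources, joins these edges by envy paths to form a cycle, and reallocates along that cycle.
We show that most of this structure is unnecessary.

\subsection{Our Results}
We reprove the whole theorem of Bu, Song and Yu, including the polynomial running time (Theorem~\ref{thm:main}).

The idea is to try an unallocated item $g$ in \emph{every} bundle.
Each set $A_j\cup\{g\}$ is first claimed by agent $j$.
Any agent may take over the claim by deleting an item, provided that she strictly prefers what remains to her own bundle.
Let $c(j)$ be the last claimant.
Then $c$ maps a finite set to itself, so it has a cycle.
Only one claimant on the cycle can receive $g$.
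But a strict preference is worth at least $1$, and $g$ is worth at most $1$.
So each of the other claimants can take the original bundle $A_j$ and lose nothing.

This last step is valid whether or not $A_j$ is envied, which removes three parts of the earlier proof.
\begin{itemize}
\item Sources play no role. Hence there is no envy graph, no acyclicity invariant, and no separate cycle-elimination phase.
\item The cycle comes from iterating one map. This replaces the construction that alternates envy paths with maximal envy edges \citep[Lemma~3.3]{BSY23}.
\item The owner is the default claimant, so adding an item to a bundle is just a cycle of length one. The two update rules become one, and the safe-bundle lemma with its subroutine \citep[Lemma~3.2 and Algorithm~3]{BSY23} reduces to the stopping condition of a loop.
\end{itemize}
The proof also shows that existence persists if one agent has an arbitrary monotone valuation (Proposition~\ref{prop:one}).
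We claim no polynomial time bound in that case.

\subsection{Related Work}
The closest work is \citet{BSY23}, which contains the only earlier proof of the full theorem that we know of.
Our proof simplifies theirs and keeps three of its ingredients: a rotation in which only one bundle is altered, progress measured by welfare and then by the number of allocated items, and the use of unit marginals to justify the rotation.
In particular, inequality~\eqref{eq:key} below is their Proposition~2.2, restated so that it also covers envied bundles.
Before their work, \citet{BEF21} had settled the binary submodular case.

Rotating bundles along a cycle is due to \citet{LMMS04}.
Shrinking a set to a minimal envied subset and leaving the discarded items unallocated comes from \citet{CKMS21}.
Our last claimant is a variant of their most envious agent, called a \emph{champion} by \citet{CGM20}.
Cycles of champions also appear in \citet{CGM20} and \citet{BCFF22}, where non-degeneracy of the valuations ensures that every agent has a champion.
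Here ties must be kept, and the default claim serves that purpose.

More recently, \citet[Appendix~C.7]{HT26} used a similar loop, which adds one item and then deletes items, for identical monotone valuations.
\citet{PVYZ26} complete partial EFX allocations without lowering any agent's value, in order to obtain welfare guarantees for a subclass of binary valuations.
Our proof does not rely on any of the cited results.

\section{Preliminaries}
There are agents $N=\{1,\dots,n\}$ and a set $M$ of $m$ items.
We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$.
Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, which algorithms access by querying values $v_i(S)$.
The valuation is \emph{monotone} if $S\subseteq T$ implies $v_i(S)\le v_i(T)$, and \emph{binary} if
\[
v_i(S+g)-v_i(S)\in\{0,1\}\qquad\text{for all } S\subseteq M \text{ and } g\in M\setminus S.
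\]
Adding items one at a time shows that a binary valuation is monotone, takes integer values, and satisfies $v_i(S)\le|S|$.

A \emph{partial allocation} $\A=(A_1,\dots,A_n)$ consists of pairwise disjoint subsets of $M$.
Its \emph{size} is $|\A|=\sum_i|A_i|$ and its \emph{welfare} is $\USW(\A)=\sum_i v_i(A_i)$.
An item in none of the bundles is \emph{unallocated}, and $\A$ is \emph{complete} if there is no such item.

\begin{definition}[EFX]
A partial allocation $\A$ is \textbf{EFX} if $v_i(A_j-h)\le v_i(A_i)$ for all $i,j\in N$ and all $h\in A_j$, including items $h$ of zero marginal value.
\end{definition}

\begin{definition}[Cycle]
A \textbf{cycle} of a map $c:N\to N$ is a set $C=\{k,c(k),\dots,c^{\ell-1}(k)\}$ with $\ell\ge1$ and $c^\ell(k)=k$.
\end{definition}

The map $c$ permutes each of its cycles.
A cycle always exists: start from any agent and apply $c$ until an agent repeats, which takes at most $n$ steps.

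\section{Existence of EFX Allocations}

\begin{theorem}[Bu, Song and Yu]\label{thm:main}
If all valuations are binary, then a complete EFX allocation exists, and one can be found using time and value queries polynomial in $n$ and $m$.
\end{theorem}

\subsection{The Main Algorithm}
We call one pass through the outer loop of Algorithm~\ref{alg:main} a \emph{round}.
The allocation changes only in the last step of a round.
In that step, agents outside $C$ keep their bundles, and the items of $(A_k+g)\setminus S_k$ are left unallocated.

\begin{algorithm}[H]
\caption{A complete EFX allocation for binary valuations}\label{alg:main}
$A_i\leftarrow\emptyset$ for every $i\in N$\;
\While{some item $g$ is unallocated}{
  \ForEach{$j\in N$}{
    $(c(j),S_j)\leftarrow(j,\ A_j+g)$\;
    \While{$v_i(S_j-h)>v_i(A_i)$ for some $i\in N$ and $h\in S_j$}{
      $(c(j),S_j)\leftarrow(i,\ S_j-h)$\;
    }
  }
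  Choose a cycle $C$ of $c$ and an agent $k\in C$\;
  Simultaneously set $A_{c(k)}\leftarrow S_k$ and $A_{c(j)}\leftarrow A_j$ for every $j\in C\setminus\{k\}$\;
}
\Return{$(A_1,\dots,A_n)$}
\end{algorithm}

\begin{lemma}\label{lem:round}
For binary valuations, a round turns a partial EFX allocation $\A$ into a partial EFX allocation $\B$ such that $(\USW(\B),|\B|)$ is lexicographically larger than $(\USW(\A),|\A|)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $u_i=v_i(A_i)$.
The inner loop for $j$ ends with $S_j\subseteq A_j+g$, and either
\begin{itemize}
\item[(a)] it deleted nothing, so $c(j)=j$ and $S_j=A_j+g$; or
\item[(b)] it deleted something, so $v_{c(j)}(S_j)>u_{c(j)}$ by the last deletion.
\end{itemize}
The bundles of $\B$ are $S_k$ and the sets $A_j$ with $j\ne k$.
They are disjoint, and each agent holds exactly one of them because $c$ permutes $C$.

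\emph{No agent loses value.}
Agent $c(k)$ values $S_k$ at least $u_{c(k)}$, by monotonicity in case (a) and directly in case (b).
For $j\in C\setminus\{k\}$, agent $i=c(j)$ receives $A_j$.
In case (a) this is her own bundle.
In case (b), since $v_i$ is binary, and hence monotone and integer-valued,
\begin{equation}\label{eq:key}
v_i(A_j)\ \ge\ v_i(A_j+g)-1\ \ge\ v_i(S_j)-1\ \ge\ u_i .
\end{equation}

\emph{$\B$ is EFX.}
For every bundle $X$ of $\B$, item $h\in X$ and agent $i$, we have $v_i(X-h)\le u_i\le v_i(B_i)$.
The first inequality holds for $X=S_k$ because the inner loop stopped, and for $X=A_j$ because $\A$ is EFX.

\emph{The pair increases.}
If (b) holds for $k$, then agent $c(k)$ gains, so the welfare rises.
If (a) holds for $k$, then the welfare does not fall and $|\B|=|\A|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty allocation is EFX.
By Lemma~\ref{lem:round}, the allocation stays EFX and the pair $(\USW(\A),|\A|)$ never repeats.
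At the start of a round, this is a pair of integers with $0\le\USW(\A)\le|\A|\le m-1$.
Hence the algorithm stops after at most $m(m+1)/2$ rounds, and it stops only at a complete allocation.
A round runs $n$ inner loops, each of which makes at most $m$ deletions and examines at most $nm$ pairs $(i,h)$ per test.
So a round takes polynomial time and polynomially many queries.
\end{proof}

The proof of the lemma uses only monotonicity for the agent who receives $S_k$, and we may choose any agent on the cycle for this role.
This gives a small extension.

\begin{proposition}\label{prop:one}
If $v_1$ is monotone and $v_2,\dots,v_n$ are binary, then a complete EFX allocation exists.
\end{proposition}

\begin{proof}
Run Algorithm~\ref{alg:main}, and whenever $1\in C$, choose the $k\in C$ with $c(k)=1$.
Then $c(j)\ne1$ for all $j\in C\setminus\{k\}$, so \eqref{eq:key} is applied only to binary valuations.
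The rest of the proof of Lemma~\ref{lem:round} needs only monotonicity, so its conclusion still holds.
Thus the allocation stays EFX and never repeats.
As there are finitely many partial allocations, the algorithm stops.
\end{proof}

\section{Conclusion}
For binary valuations, the existence and polynomial-time computability of complete EFX allocations follow from a single update rule.
The rule works because every map from a finite set to itself has a cycle, and because giving up one item can cancel a strict gain but cannot turn it into a loss.

\end{document}
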